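\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Refreshing Stale Gradient Entries Without Resending Them in Federated Learning Over the Air}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In over-the-air federated learning with $d$ parameters and $k$ waveforms, the server receives only $k$ gradient entries per round. Age-aware rules such as AgeTop-$k$ therefore keep requesting entries that have gone stale. We show that if the server dithers its broadcast, the few entries it receives reveal the drift of all the others. Consider a non-convex loss with $L$-Lipschitz gradient and initial gap $\Delta$, sub-Gaussian channel noise of level $\sigma$, and the goal of making the norm of the $k$ largest gradient entries at most $\varepsilon$. With $\kappa=L\Delta/\varepsilon^2\ge1$, $\nu=k\sigma^2/\varepsilon^2$ and $\bar\nu=\min\{1,\nu\}$, our protocol uses
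\[
\tilde O\Big(\tfrac dk(1+\nu)\big(1+\min\{\kappa,\sqrt{k\kappa\bar\nu}+k\kappa/\sqrt d\}\big)\Big)
\]
rounds. Without noise this is $\tilde O(d/k+\kappa\sqrt d)$. We prove two lower bounds, for $d\ge k\kappa$ and $\kappa$ above a logarithmic threshold. Noiseless protocols that move only coordinates with an observed nonzero gradient need $\tilde\Omega(\kappa d/k)$ rounds. If $d\ge k^2\kappa^2$, our bound is optimal up to logarithms among all adaptive randomized entry-selection protocols, at every level of Gaussian noise. For smooth convex losses with an $\ell_1$-bounded minimizer and no noise, one pass over the gradient suffices, followed by a number of rounds that depends on $d$ only through $\log^2d$.
\end{abstract}

\section{Introduction}

Over-the-air federated learning (OTA-FL) lets the wireless channel add up the clients' gradients \cite{amiri}. Each entry occupies one orthogonal waveform. With $k$ waveforms and $d\gg k$ parameters, the server must choose a common set of $k$ entries before it has seen the current gradient.

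Du, Zhu, Li and Yang \cite{du} proposed AgeTop-$k$ for this choice. The server stores the last received value of every entry, shortlists the largest stored values, and requests the oldest entries on the shortlist. Related rules appear in \cite{rage,timely,blind}. The analysis in \cite{du} treats the mask as a contractive compressor of the current gradient, and its bound has an error floor. It leaves open the question that motivates the method: \emph{how often must a stale entry be sent again?}

The natural answer is once per descent step, because one step can make any other entry large. Training then takes $d/k$ times as many rounds as it would with a fresh Top-$k$ mask. This factor appears in the guarantees for coordinate methods with gradient memory \cite{sega}. It is necessary for zero-respecting algorithms with a worst-case compressor \cite{he}, and adaptive coordinate selection does not remove it in Lipschitz stochastic convex optimization \cite{acharya}. Approximate steepest coordinate descent \cite{stich} tracks the entries it does not compute, but relies on separate information about their drift.

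We show that the server can obtain this information through the existing uplink. The effect of parameter $i$ on gradient entry $j$ equals the effect of parameter $j$ on gradient entry $i$. After moving parameter $i$, the server perturbs all parameters in its broadcast and watches entry $i$ alone. Correlating the reply with the perturbation estimates the drift of all $d$ entries. The clients behave exactly as in \cite{du}.

The ingredients have precedents. Symmetry is used to estimate sparse Hessians in \cite{powell}, and simultaneous perturbations to estimate Hessians in \cite{spall}. Gaussian smoothing and entrywise gradient recovery are familiar from zeroth-order optimization \cite{ns,wang}. Accumulating gradient differences between periodic resets comes from variance reduction \cite{spider}, including its Hessian-based form \cite{arjevani}. Our lower bound builds on the chain constructions of \cite{carmon}. We are not aware of earlier work that removes the multiplicative factor $d/k$ for general smooth losses using only selected gradient entries.

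Our contributions are as follows.
\begin{itemize}
\item We design DitherTop-$s$, which makes the $s\le k$ largest gradient entries of a smooth non-convex loss small, with no error floor. Without noise, it finds $\|\nabla f\|_\infty\le\varepsilon$ in $\tilde O(d/k+\sqrt{d/k}\,L\Delta/\varepsilon^2)$ rounds.
\item We prove a lower bound for all entry-selection protocols. For $s=k$, in the high-dimensional range of Corollary~\ref{cor}, it matches the upper bound up to logarithms at every Gaussian noise level.
\item For noiseless smooth convex problems with a minimizer within $\ell_1$ distance $R$, we show that $d+O((LR^2/\varepsilon)^2\log^2(2d))$ partial derivatives suffice.
\end{itemize}

\section{System Model and Algorithm Design}

There are $N$ clients with losses $f_n:\R^d\to\R$, and $f=\frac1N\sum_nf_n$. In each round the server broadcasts a point $\theta$ and a mask $S\subseteq\{1,\dots,d\}$ with $|S|\le k\le d$. The clients transmit the entries of $\nabla f_n(\theta)$ in $S$. After dividing by the mean fading gain $\mu_h$, the server has
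\begin{equation}\label{channel}
y=\frac1{\mu_h}\Big(\frac1N\sum_{n=1}^Nh_n\nabla_Sf_n(\theta)+\xi\Big)=\nabla_Sf(\theta)+\zeta .
\end{equation}
The gains $h_n$ and the thermal noise $\xi\sim\mathcal N(0,\sigma_z^2I)$ are independent and are drawn afresh in each round.

A \emph{selection protocol} chooses each pair $(\theta,S)$, and finally an output $\hat\theta$, as an arbitrary randomized function of the earlier replies. It knows the initial model $\theta^0$ and the constants in the assumptions below. We write $\|\cdot\|$ for the Euclidean norm, and $c,C$ for positive absolute constants that may change between occurrences.

\subsection{Dithered Gradient Tracking}

Let $v\sim\mathcal N(0,I_d)$. For a dither level $\tau>0$, define
\begin{equation}
F(x)=\E f(x+\tau v).
\end{equation}
The server keeps a model $x$ and an estimate $g$ of $\nabla F(x)$. It has two ways to update $g$.

\emph{Sweep$(x)$.} Partition the entries into $\lceil d/k\rceil$ masks. Request each mask $b_0$ times, each time at $x+\tau v$ with a fresh $v$. Return the vector of averaged replies.

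\emph{Probe$(x,u)$}, for $u$ with at most $k$ nonzero entries. Draw a fresh $v$ and a uniform $\lambda\in[0,1]$. Request the support of $u$ at the two points $x+\lambda u\pm\tau v$, obtaining $y^\pm$. Return
\begin{equation}\label{probe}
Z=\frac{\ip{u}{y^+-y^-}}{2\tau}\,v\in\R^d .
\end{equation}
A probe takes two rounds. Lemma~\ref{lem} shows that its mean is the full vector $\nabla F(x+u)-\nabla F(x)$.

\subsection{Model Training Over the Air}

Fix $1\le s\le k$, and let $\|g\|_{(s)}$ be the Euclidean norm of the $s$ largest-magnitude entries of $g$. Algorithm~\ref{alg} descends along those entries. The age $a$ counts model updates since the last sweep. The server sweeps when the age reaches a threshold $A$, and uses probes in between.

\begin{algorithm}[t]
\caption{DitherTop-$s$}\label{alg}
\KwIn{$\theta^0,s,\varepsilon,L$, and $\kappa,\tau,A,b_0,b$ from \eqref{notation}--\eqref{params}}
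$x\gets\theta^0$,\quad $g\gets\mathrm{Sweep}(x)$,\quad $a\gets0$\;
\While{$\|g\|_{(s)}>\varepsilon/2$ and fewer than $33\kappa$ updates have been made}{
$S\gets\text{Top-}s(|g|)$\;
$u\gets-\frac{\varepsilon}{4L}\,g_S/\|g_S\|$, extended by zero outside $S$\;
$a\gets a+1$\;
\eIf{$a=A$}{
$g\gets\mathrm{Sweep}(x+u)$,\quad $a\gets0$\;
}{
$g\gets g+{}$the average of $b$ calls to $\mathrm{Probe}(x,u)$\;
}
$x\gets x+u$\;
}
\Return{$\hat\theta=x+\tau v$, with a fresh $v$}
\end{algorithm}

\section{Convergence Analysis}

\begin{definition}
A point $\theta$ is \emph{$(s,\varepsilon)$-stationary} if $\|\nabla f(\theta)\|_{(s)}\le\varepsilon$.
\end{definition}

This is the criterion that fresh Top-$s$ selection controls: one exact Top-$s$ step lowers an $L$-smooth loss by at least $\|\nabla f\|_{(s)}^2/(2L)$. For $s=1$ it reads $\|\nabla f\|_\infty\le\varepsilon$. If the $s$ largest entries always carry a fraction $\gamma$ of the squared gradient norm, it implies $\|\nabla f\|\le\varepsilon/\sqrt\gamma$. We make no such compressibility assumption.

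\begin{assumption}\label{smooth}
For all $\theta,\theta'$, $\|\nabla f(\theta)-\nabla f(\theta')\|\le L\|\theta-\theta'\|$. Also, $f(\theta^0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}\label{noise}
Given the past and the current request, $\E e^{\ip{u}{\zeta}}\le e^{\sigma^2\|u\|^2/2}$ for every $u$.
\end{assumption}

If $h_n-\mu_h$ is $\sigma_h$-sub-Gaussian, as for Rayleigh fading, and $\frac1N\sum_n\|\nabla f_n\|^2\le G^2$, then Assumption~\ref{noise} holds with $\sigma^2=(\sigma_h^2G^2/N+\sigma_z^2)/\mu_h^2$.

We assume $\varepsilon^2\le L\Delta$ in the non-convex results, and write
\begin{equation}\label{notation}
\begin{gathered}
\kappa=\frac{L\Delta}{\varepsilon^2},\qquad \nu=\frac{s\sigma^2}{\varepsilon^2},\qquad \bar\nu=\min\{1,\nu\},\\
p=\bar\nu+s\kappa/d,\qquad \Lambda=\log\big(4d\kappa(1+\nu)\big).
\end{gathered}
\end{equation}
For a sufficiently large absolute constant $C_*$, the parameters are
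\begin{equation}\label{params}
\begin{aligned}
\tau^2&=\min\Big\{\frac{\varepsilon^2}{C_*L^2s\Lambda},\frac{\Delta}{Ld}\Big\},\\
A&=\max\big\{1,\lfloor\sqrt{\kappa/(kp)}\rfloor\big\},\\
b_0&=\lceil1+C_*\nu\Lambda\rceil,\\
b&=\big\lceil C_*\Lambda As\big(1+\sigma^2/(L\tau)^2\big)\big\rceil .
\end{aligned}
\end{equation}

The analysis rests on the following lemma, in which $\|\cdot\|_{\psi_1}$ is the sub-exponential norm.

\begin{lemma}\label{lem}
Under Assumptions~\ref{smooth} and~\ref{noise}, conditionally on the past, the probe \eqref{probe} satisfies
\[
\E Z=\nabla F(x+u)-\nabla F(x)
\]
and $\|Z_j-\E Z_j\|_{\psi_1}\le C\|u\|(L+\sigma/\tau)$ for every $j$.
\end{lemma}

\begin{theorem}\label{upper}
Under Assumptions~\ref{smooth} and~\ref{noise}, DitherTop-$s$ returns an $(s,\varepsilon)$-stationary point with probability at least $3/4$. Its number of rounds is at most
\[
C\Lambda^2\frac dk(1+\nu)\Big(1+\min\Big\{\kappa,\sqrt{k\kappa\bar\nu}+\kappa\sqrt{\tfrac{sk}{d}}\Big\}\Big).
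\]
\end{theorem}

\begin{IEEEproof}
See Appendices A and B.
\end{IEEEproof}

Call a protocol \emph{zero-respecting} if its broadcasts and output keep $\theta_j=\theta^0_j$ until it has received a nonzero value of entry $j$. AgeTop-$k$ has this property, as does every rule that takes gradient steps on masks chosen by the server.

\begin{theorem}\label{lower}
Let the noise in \eqref{channel} be $\mathcal N(0,\sigma^2I)$, independent across rounds, with $\sigma\ge0$. Let $d\ge s\kappa$ and $\kappa\ge C\Lambda$. Suppose that a $T$-round selection protocol returns an $(s,\varepsilon)$-stationary point with probability at least $3/4$ for every $f$ satisfying Assumption~\ref{smooth}.
\begin{enumerate}
\item[(a)] If $s=k$, or if $k\nu\ge1$, then
\[
T\ge c\,\frac dk(1+\nu)\Big(1+\frac1\Lambda\min\{\kappa,\sqrt{k\kappa\bar\nu}\}\Big).
\]
\item[(b)] If $\sigma=0$ and the protocol is zero-respecting, then $T\ge c\,d\kappa/(k\Lambda)$.
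\end{enumerate}
Both bounds hold even with identical clients and no fading.
\end{theorem}

\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{lower}(a), suppose that $d\ge sk\kappa^2$ or $d\sigma^2\ge L\Delta$. Then, within a factor $O(\Lambda^3)$, the minimax number of rounds is
\begin{equation}\label{law}
\frac dk(1+\nu)\Big(1+\min\{\kappa,\sqrt{k\kappa\bar\nu}\}\Big).
\end{equation}
\end{corollary}

\begin{IEEEproof}
The term $\kappa\sqrt{sk/d}$ in Theorem~\ref{upper} is at most $1$ in the first case. In the second case $s\kappa/d\le\bar\nu$, so it is at most $\sqrt{k\kappa\bar\nu}$.
\end{IEEEproof}

\begin{remark}
Up to logarithms, $(d/k)(1+\nu)$ is the cost of one reliable sweep. The last factor in \eqref{law} thus counts the full refreshes that training has to pay for. For $s=k$ there are four regimes:
\begin{center}
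\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Noise level & Order of \eqref{law}\\
\hline
$\nu\le1/(k\kappa)$ & $d/k$\\
$1/(k\kappa)\le\nu\le\min\{1,\kappa/k\}$ & $d\sigma\sqrt{L\Delta}/\varepsilon^2$\\
$\nu\ge1$ and $k\le\kappa$ & $d\sigma^2\sqrt{kL\Delta}/\varepsilon^3$\\
$k\bar\nu\ge\kappa$ & $(d/k)(1+\nu)\kappa$\\
\hline
\end{tabular}
\end{center}
In the first, the whole training run costs about as much as reading one gradient. In the third, dithering improves the $\varepsilon^{-4}$ cost of sweeping before every step to $\varepsilon^{-3}$. In the last, sweeping before every step is already optimal up to logarithms, so no use of magnitude or age can give a polynomial gain in the worst case.
\end{remark}

\begin{remark}
For $\sigma=0$ and any $d$, Theorem~\ref{upper} gives $\tilde O(d/k+\kappa\sqrt{sd/k})$ rounds. Theorem~\ref{lower}(b) shows that a better mask alone cannot deliver this saving. If $d\ge(36\kappa)^2sk$, Algorithm~\ref{alg} sweeps only once, and all but $34s\kappa$ entries are transmitted exactly once.
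\end{remark}

The same mechanism gives a guarantee on the loss itself in the convex case.

\begin{theorem}\label{convex}
Let $\sigma=0$. Let $f$ be convex with $L$-Lipschitz gradient and a minimizer $\theta^*$ with $\|\theta^*-\theta^0\|_1\le R$. For $0<\varepsilon\le LR^2$, a selection protocol achieves $\E f(\hat\theta)-f(\theta^*)\le\varepsilon$ within
\[
\lceil d/k\rceil+C(LR^2/\varepsilon)^2\log^2(2d)
\]
rounds. After the first $\lceil d/k\rceil$ rounds it uses one waveform.
\end{theorem}

\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

\begin{remark}
The recent near-optimal first-order methods for this geometry use $\tilde O((LR^2/\varepsilon)^{1/3})$ full gradients \cite{nondual,mismatch}, each consisting of $d$ partial derivatives. In Theorem~\ref{convex} the dimension and accuracy costs add. This gives a smaller count of partial derivatives when $d$ exceeds $(LR^2/\varepsilon)^{5/3}$ by a polylogarithmic factor.
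\end{remark}

\section{Conclusion}

A server can keep stale gradient entries accurate by dithering its broadcast. In the range of Corollary~\ref{cor}, this attains the minimax round complexity of entry selection up to logarithms.

The bounds can still differ when both $d<sk\kappa^2$ and $d\sigma^2<L\Delta$. The general lower bound also excludes the case $s<k$ with $k\nu<1$. It concerns the uplink \eqref{channel}, and does not cover clients that send sketches or accumulated errors. Our results are theoretical, and we have not evaluated the method experimentally.

\section{Appendix}

We use three standard facts \cite{blm,vershynin}.
\begin{enumerate}
\item[(F1)] If $\Gamma$ is $K$-Lipschitz, then $\Gamma(v)-\E\Gamma(v)$ is $K$-sub-Gaussian.
\item[(F2)] $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. Independence is not needed.
\item[(F3)] A sum of $n$ martingale differences with conditional $\psi_1$ norms at most $K$ exceeds $t$ in absolute value with probability at most $2\exp(-c\min\{t^2/(nK^2),t/K\})$.
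\end{enumerate}

\subsection{Proof of Lemma~\ref{lem}}

Differentiating the Gaussian density gives $\nabla_z\E\Gamma(z+\tau v)=\E[\Gamma(z+\tau v)v]/\tau$ for Lipschitz $\Gamma$. Apply this to $\Gamma=\ip{u}{\nabla f}$. The channel noise is conditionally centered and $v$ is symmetric, so
\begin{align*}
\E Z&=\int_0^1\nabla_x\ip{u}{\nabla F(x+\lambda u)}\,d\lambda\\
&=\nabla_x\big(F(x+u)-F(x)\big).
\end{align*}
Given $\lambda$, the noiseless part of $\ip{u}{y^+-y^-}/(2\tau)$ is an odd, $L\|u\|$-Lipschitz function of $v$. By (F1) and Assumption~\ref{noise}, the whole scalar has $\psi_2$ norm at most $C\|u\|(L+\sigma/\tau)$. Multiply by $v_j$, apply (F2), and center. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{upper}}

\emph{Tracking error.} Put $\eta=\varepsilon/(16\sqrt s)$. By (F1) and Assumption~\ref{noise}, the error in one entry of a sweep is sub-Gaussian with variance proxy
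\[
\frac{L^2\tau^2+\sigma^2}{b_0}\le\frac{2\varepsilon^2}{C_*s\Lambda}.
\]
It exceeds $\eta$ in absolute value with probability at most $2e^{-cC_*\Lambda}$. The same bound holds for $\partial_jf(\hat\theta)-\partial_jF(x)$ at the output.

Now fix an entry and an update index. The conditional means of the probe averages since the last sweep telescope, by Lemma~\ref{lem}. The error they add is $1/b$ times a sum of at most $Ab$ martingale differences, which we take to be zero after termination. Their $\psi_1$ norms are at most $K=C\varepsilon(1+\sigma/(L\tau))$, where $K\ge\eta$. By (F3), this error exceeds $\eta$ with probability at most
\[
2\exp\big(-cb\eta^2/(AK^2)\big)\le2e^{-cC_*\Lambda}.
\]

There are at most $34\kappa$ updates, so a union bound involves $O(d\kappa)$ events. For large $C_*$, with probability at least $3/4$,
\begin{equation}\label{good}
\|g-\nabla F(x)\|_{(s)}\le\varepsilon/8
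\end{equation}
at every loop test, and $\|\nabla f(\hat\theta)-\nabla F(x)\|_{(s)}\le\varepsilon/16$ at the output.

\emph{Descent.} The function $F$ has $L$-Lipschitz gradient, and
\[
F(\theta^0)-\inf F\le\Delta+L\tau^2d/2\le2\Delta .
\]
Under \eqref{good}, every update satisfies
\[
F(x+u)-F(x)\le-\frac{\varepsilon}{4L}\Big(\frac\varepsilon2-\frac\varepsilon8\Big)+\frac{\varepsilon^2}{32L}=-\frac{\varepsilon^2}{16L}.
\]
Hence there are at most $32\kappa$ updates, and the loop ends with $\|g\|_{(s)}\le\varepsilon/2$. The triangle inequality gives $\|\nabla f(\hat\theta)\|_{(s)}\le\varepsilon$.

\emph{Rounds.} The sweeps take at most $C\Lambda(d/k)(1+\nu)(1+\kappa/A)$ rounds. Probes occur only if $A>1$, in which case $Ap\le\kappa/(kA)$. From \eqref{params},
\[
\sigma^2/(L\tau)^2\le C_*\Lambda\nu+\nu d/(s\kappa).
\]
Since $\nu\le(1+\nu)\bar\nu$, the probes take at most
\begin{align*}
68\kappa b&\le C\Lambda^2A\big(s\kappa(1+\nu)+\nu d\big)\\
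&\le C\Lambda^2d(1+\nu)Ap\le C\Lambda^2\frac dk(1+\nu)\frac\kappa A
\end{align*}
rounds. Finally, $\kappa/A\le\min\{\kappa,2\sqrt{k\kappa p}\}$ and $\sqrt{k\kappa p}\le\sqrt{k\kappa\bar\nu}+\kappa\sqrt{sk/d}$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{lower}}

We hide a chain of blocks of coordinates. The gradient on a block appears gradually while the preceding block travels a distance $D$. A long distance weakens the signal available to a probe. We let $D$ grow with the size of the query, so that a stronger dither does not help.

\emph{Step 1: The function.} Let $W=8s+8\lceil C_1\Lambda\rceil$, with $C_1$ a large absolute constant. Let $M\ge1$ satisfy $MW\le d/2$. Choose distinct locations $j_{il}$, for $i\le M$ and $l\le W$, uniformly at random, together with independent uniform signs $\epsilon_{il}$. Write $z_{il}=\epsilon_{il}x_{j_{il}}$.

Fix the following scalar functions.
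\begin{itemize}
\item $\psi$ is smooth and nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$. Put $\chi(t)=\int_0^t\psi$, so that $\chi(t)\ge\max\{0,t-1\}$.
\item $\varphi$ is smooth, nonnegative and nondecreasing. Its derivative has compact support and equals $4$ on $[-7,7]$.
\item $\omega(t)=t^2/2$ for $|t|\le1$, and $\omega(t)=|t|-1/2$ otherwise. Note that $\omega'(t)^2=\min\{1,t^2\}\le2\omega(t)$.
\end{itemize}
For a parameter $H\in(0,\infty]$ and a large absolute constant $C_0\ge1$, set
\begin{gather*}
V(x)=\sum_{j=1}^d\omega(x_j),\qquad D_0=\max\Big\{1,\frac{C_0MW}{H}\Big\},\\
D(x)=\sqrt{D_0^2+V(x)/H}.
\end{gather*}
With $\mathcal Q=\{q\in[0,4]^W:\sum_lq_l=W\}$, define
\begin{align*}
\rho_i&=\min_{q\in\mathcal Q}\frac1W\sum_l\Big(q_l\chi(z_{il})+\frac{q_l^2}2\Big)-2,\\
\Phi_i&=\frac1W\sum_l\varphi(z_{il}),\\
m(\rho,D)&=\chi(\rho)-D\chi(\rho/D-1).
\end{align*}
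The derivative $\partial_\rho m=\psi(\rho)-\psi(\rho/D-1)$ lies in $[0,1]$, equals $1$ on $[1,D]$, and vanishes outside $(0,2D)$. Hence $0\le m\le2D$. The hard function is
\begin{equation}\label{hard}
f=2V-W\sum_{i=1}^M\big[\Psi_{i-1}\Phi_i+8m(\rho_i,D)\big],
\end{equation}
where $\Psi_0=1$ and $\Psi_i=\psi(\rho_i/D)$ for $i\ge1$.

Say that $x$ \emph{solves} block $i$ if fewer than $W/4$ of the $z_{il}$ are nonpositive. If $x$ does not solve block $i$, putting $q_l=4$ on $W/4$ nonpositive coordinates shows that $\rho_i\le0$. For fixed $x$ and fixed locations, Hoeffding's inequality over the signs gives
\begin{equation}\label{guess}
\Pr(x\text{ solves block }i)\le e^{-W/8}.
\end{equation}

\emph{Step 2: Smoothness, gap and stationary points.} The minimizer $q$ in $\rho_i$ is the projection of $(-\chi(z_{il}))_l$ onto $\mathcal Q$, and
\[
\partial\rho_i/\partial z_{il}=q_l\psi(z_{il})/W .
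\]
Thus $\nabla\rho_i$ and $\nabla\Phi_i$ are supported on block $i$, have norm at most $C/\sqrt W$, and are $(C/W)$-Lipschitz.

Differentiate along a line with unit direction $e$, and let $e_i$ be the restriction of $e$ to block $i$. Since $\|\nabla V\|^2\le2V\le2D^2H$, almost everywhere on the line
\begin{gather*}
\dot\rho_i^2+\dot\Phi_i^2+|\ddot\rho_i|+|\ddot\Phi_i|\le C\|e_i\|^2/W,\\
\dot D^2\le C/H,\qquad|\ddot D|\le C/(DH).
\end{gather*}
View each bracket in \eqref{hard} as a function of $(\rho_{i-1},\Phi_i,\rho_i,D)$. Its first and second derivatives are at most $C$ in absolute value, and the second derivatives involving $D$ are at most $C/D$. By the chain rule,
\[
|\ddot f|\le C+C\sum_i\|e_i\|^2+\frac{CMW}{DH}\le L_0
\]
for an absolute constant $L_0$. Hence $\nabla f$ is $L_0$-Lipschitz.

Collect the terms of $\nabla f$ that arise through $V$, including those through $D$, as $\beta\nabla V$. Then $|\beta-2|\le CMW/(DH)$, so $\beta\in[1,3]$ for large $C_0$. Also $f(0)\le0$ and $f\ge2V-CMWD$. Since $D\le D_0+V/(2D_0H)$, for large $C_0$ we obtain
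\begin{equation}\label{gap}
f(0)-\inf f\le CMWD_0 .
\end{equation}

Suppose that $x$ does not solve block $M$. Let $i$ be the first index with $\rho_i<D$. Then $\Psi_{i-1}=1$, and
\[
\frac{\partial f}{\partial z_{il}}=\beta\omega'(z_{il})-\varphi'(z_{il})-r\,q_l\psi(z_{il})
\]
for some $r\ge8\,\partial_\rho m(\rho_i,D)\ge0$. This is at most $-1$ whenever $z_{il}\le7$. There are two cases.
\begin{itemize}
\item If $\rho_i<1$, then $\sum_lq_l\chi(z_{il})<3W$. The coordinates with $z_{il}>7$ therefore have total weight below $W/2$. At least $W/8$ coordinates satisfy $z_{il}\le7$.
\item If $1\le\rho_i<D$, then $r\ge8$. At least $W/8$ coordinates have $q_l\ge1/2$. For each of them, either $z_{il}\le7$ or the derivative is at most $3-4=-1$.
\end{itemize}
As $W/8\ge s$, we conclude that
\begin{equation}\label{large}
\|\nabla f(x)\|_{(s)}\ge\sqrt s\quad\text{unless $x$ solves block $M$.}
\end{equation}
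We also use the \emph{one-block instance} $f=2V-W\Phi_1$, with $M=1$. It is $L_0$-smooth, has gap at most $CW$, and satisfies \eqref{large}.

\emph{Step 3: Scaling.} Let $\alpha=2\varepsilon/\sqrt s$, and give every client the loss
\[
\theta\mapsto\frac{\alpha^2L_0}{L}\,f\Big(\frac{L(\theta-\theta^0)}{\alpha L_0}\Big).
\]
Its gradient is $\alpha\nabla f$ at the rescaled point and is $L$-Lipschitz. Its gap is at most $\Delta$ provided that $f(0)-\inf f\le s\kappa/(4L_0)$. We may therefore work with $f$ itself and Gaussian noise of variance $\sigma^2/\alpha^2=\nu/4$. By \eqref{large}, a successful output must solve block $M$.

We use three instances.
\begin{enumerate}
\item[(I)] The one-block instance.
\item[(II)] The function \eqref{hard} with $H=Wk\bar\nu$ and $M=\lfloor c\min\{\kappa,\sqrt{k\kappa\bar\nu}\}/\Lambda\rfloor$, when this $M$ is at least $1$.
\item[(III)] The function \eqref{hard} with $H=\infty$, so $D\equiv1$, and $M=\lfloor c\kappa/\Lambda\rfloor\ge1$.
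\end{enumerate}
In (II), \eqref{gap} is at most $CW(M+M^2/(k\bar\nu))$. Recall that $W\le Cs\Lambda$ and $d\ge s\kappa$. For small $c$ and large $\kappa/\Lambda$, all three instances meet the gap condition and have $MW\le d/2$.

\emph{Step 4: Reduction to one block.} By averaging, fix the protocol's random seed. Treat its output as query $T+1$, and let it repeat that query afterwards. Define
\[
f^{(i)}=2V-W\sum_{i'\le i}\Psi_{i'-1}\Phi_{i'}-8W\sum_{i'<i}m(\rho_{i'},D).
\]
This function depends only on blocks $1,\dots,i$. If $x$ solves none of blocks $i,\dots,M$, then $\nabla f(x)=\nabla f^{(i)}(x)$.

Consider an auxiliary experiment with a counter $i$, initially $1$. When a query solves block $i$, the counter increases by one. The query is then answered from $f^{(i)}$, using the updated counter and the same noise as in the real experiment. The experiment stops when the counter reaches $M+1$.

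A query submitted while the counter is below $i$ is determined by the earlier blocks and the noise. By \eqref{guess}, the probability that any of the first $T+1$ queries solves a block beyond the current counter is at most $M(T+1)e^{-W/8}$. Outside this event, the two experiments agree, and success requires the counter to reach $M+1$ by query $T+1$.

Call stage $i$ \emph{short} if the counter leaves $i$ after at most $n_0$ answers from $f^{(i)}$. Steps 5 and 6 choose $n_0\le(1+\nu)d$ so that, conditionally on its past, each stage is short with probability at most $1/8$. By Markov's inequality, the probability of at least $M/2$ short stages is then at most $1/4$.

If $T\le M(n_0+1)/2$, the counter cannot reach $M+1$ in time without that many short stages. For large $C_1$, the success probability is then at most
\[
1/4+M(T+1)e^{-W/8}\le1/2 .
\]
Consequently,
\begin{equation}\label{stages}
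T>M(n_0+1)/2 .
\end{equation}

\emph{Step 5: Arbitrary protocols.} Use instance (I) or (II), and take $n_0=\lfloor c_0(1+\nu)d/k\rfloor$ with $c_0$ a small absolute constant. Condition on blocks $1,\dots,i-1$ and on the history when the counter becomes $i$. Block $i$ still has uniform locations among the unused coordinates and independent uniform signs.

Continue for $n_0$ answers, always using $f^{(i)}$, and call these answers $Y$. They determine $n_0+1$ queries, starting with the pending one. It suffices to show that one of these queries solves block $i$ with probability at most $1/8$.

Let $P$ be the law of $Y$ given block $i$. Fix $l$, and let $Q_l$ be the law obtained by replacing $\varphi(z_{il})$ with $\varphi(0)$ in $f^{(i)}$. This law does not depend on $(j_{il},\epsilon_{il})$. Up to sign, the two gradients at a query $(x,S)$ differ by
\begin{equation}\label{split}
\Psi_{i-1}\nabla\varphi(z_{il})+\big(\varphi(z_{il})-\varphi(0)\big)\nabla\Psi_{i-1}.
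\end{equation}
The first term is bounded, and it is observed only if $j_{il}\in S$. Given the other locations, $j_{il}$ is uniform on at least $d/2$ coordinates. Under $Q_l$, this event therefore has probability at most $2k/d$ per round.

The second term is the signal available to a dither. It vanishes for $i=1$, and hence in (I). In (II), use
\[
(\varphi(z_{il})-\varphi(0))^2\le C\omega(x_{j_{il}})
\]
and
\[
\|\nabla_S\Psi_{i-1}\|^2\le C\Big(\frac1{WD^2}+\frac{\min\{k,2V\}}{D^4H^2}\Big).
\]
The latter holds because $\psi'(\rho/D)=0$ unless $0<\rho<D$, and $\nabla D=\nabla V/(2DH)$. The average of $\omega(x_{j_{il}})$ over $j_{il}$ is at most $2V/d$, and $V\le D^2H$. So the average squared norm on $S$ of the second term of \eqref{split} is at most
\begin{equation}\label{leak}
\frac Cd\Big(\frac HW+\min\Big\{\frac k{D_0^2H},2\Big\}\Big)\le\frac{Ck\bar\nu}{d}.
\end{equation}
For the last inequality, note that $H/W=k\bar\nu$. If $k\nu\ge1$, then $2\le2k\bar\nu$. If $s=k$, then $D_0^2H\ge W^2/H\ge1/\bar\nu$. The bound \eqref{leak} holds for every query, however large.

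We now compare $P$ and $Q_l$, with $\E$ denoting the average over block $i$. If $\nu>1$, the chain rule for Gaussian replies gives
\[
\E\,\mathrm{KL}(Q_l\|P)\le Cn_0k/(d\nu)\le Cc_0 .
\]
If $\nu\le1$, let $P'$ be the law obtained from $P$ by deleting the first term of \eqref{split} from the replies. Then $\E\,\mathrm{KL}(Q_l\|P')\le Cn_0k/d\le Cc_0$ by \eqref{leak}. In (I) we have $P'=Q_l$, which also covers $\nu=0$. The experiments $P$ and $P'$ agree until $j_{il}$ is requested, so
\[
\mathrm{TV}(Q_l,P)\le Q_l(j_{il}\text{ is requested})+2\,\mathrm{TV}(Q_l,P').
\]
The first term has average at most $2n_0k/d\le4c_0$. In both cases, Pinsker's inequality gives $\E\,\mathrm{TV}(Q_l,P)\le1/512$ for small $c_0$.

Let $J$ and $\epsilon$ denote the locations and signs of block $i$. The mutual information between a uniform sign and an observation is at most the total variation distance between the two conditional laws. Comparing both laws with $Q_l$ gives $I(\epsilon_l;Y\mid J,\epsilon_{-l})\le1/256$. Since the signs are independent,
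\[
I(\epsilon;Y\mid J)\le\sum_lI(\epsilon_l;Y\mid J,\epsilon_{-l})\le W/256 .
\]
Let $\pi$ be the probability that one of the $n_0+1$ queries solves block $i$. If $\epsilon$ were independent of $(Y,J)$, this probability would be at most $(n_0+1)e^{-W/8}\le e^{-W/16}$, by \eqref{guess}. Data processing for this event yields
\[
\pi W/16-\log2\le W/256 .
\]
For $W\ge256$ this gives $\pi\le1/8$. Applying \eqref{stages} to (I), and to (II) when it is defined, proves part (a).

\emph{Step 6: Zero-respecting protocols.} Let $\sigma=0$, use instance (III), and take $n_0=\lfloor d/(22k)\rfloor$. Before stage $i$, nonzero replies occur only on blocks $1,\dots,i-1$. To solve block $i$, the protocol must therefore request more than $3W/4$ of its locations during stage $i$.

For every coordinate requested in this stage, reveal whether it belongs to block $i$, and its sign if it does. This information determines all replies, since each unrequested member of the block equals zero and contributes the constant $\varphi(0)$. The protocol is thus sampling without replacement from at least $d/2$ coordinates. In $n_0$ rounds it finds at most $2n_0kW/d$ members in expectation. By Markov's inequality, the stage is short with probability at most $8n_0k/(3d)\le1/8$. Now \eqref{stages} proves part (b). \hfill$\blacksquare$

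\subsection{Proof of Theorem~\ref{convex}}

Translate so that $\theta^0=0$, and read $\nabla f(0)$ in $\lceil d/k\rceil$ rounds. Since $\nabla f(\theta^*)=0$, we have $\|\nabla f(0)\|_\infty\le LR$. Set $\tau=\varepsilon/(8LR\sqrt d)$. Then $\|\nabla F-\nabla f\|_\infty\le L\tau\sqrt d=\varepsilon/(8R)$ everywhere.

For $0<\|x\|_1\le R$, draw $i$ with probability $|x_i|/\|x\|_1$, and draw $\lambda$ and $v$ as in a probe. Two single-entry rounds give
\[
Z=\|x\|_1\operatorname{sgn}(x_i)\frac{\partial_if(\lambda x+\tau v)-\partial_if(\lambda x-\tau v)}{2\tau}\,v .
\]
For $x=0$, put $Z=0$. Averaging over $i$ and arguing as in Lemma~\ref{lem} gives $\E Z=\nabla F(x)-\nabla F(0)$.

By (F1), the scalar multiplying $v$ has fourth moment at most $C(LR)^4$. Also $\E\|v\|_\infty^4\le C\log^2(2d)$. By the Cauchy--Schwarz inequality, $\hat g=\nabla f(0)+Z$ satisfies
\begin{gather*}
\E\|\hat g\|_\infty^2\le CL^2R^2\log(2d),\\
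\|\E\hat g-\nabla f(x)\|_\infty\le\varepsilon/(4R).
\end{gather*}

Run exponential weights with step size $\eta$ on the $2d$ vertices of the $\ell_1$ ball of radius $R$. Let $x_t$ be the weighted mean of the vertices, and use the linear loss given by a fresh estimate $\hat g_t$ at $x_t$. The standard regret bound \cite{cbl} is
\[
\sum_{t=1}^n\ip{\hat g_t}{x_t-\theta^*}\le\frac{\log(2d)}\eta+\frac{\eta R^2}2\sum_{t=1}^n\|\hat g_t\|_\infty^2 .
\]
Take $\eta=1/(LR^2\sqrt n)$ and $\hat\theta=\frac1n\sum_tx_t$. Convexity and $\|x_t-\theta^*\|_1\le2R$ give
\[
\E f(\hat\theta)-f(\theta^*)\le\frac{CLR^2\log(2d)}{\sqrt n}+\frac\varepsilon2 .
\]
Choosing $n=\lceil C(LR^2/\varepsilon)^2\log^2(2d)\rceil$ completes the proof. \hfill$\blacksquare$

\end{document}
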